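# How small can the step sizes of the Mann-type extragradient method be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann-type subgradient extragradient method for Lipschitz-type pseudomonotone equilibrium problems uses step sizes $\zeta_n$, relaxation parameters $\phi_n$ and anchoring weights $\varphi_n$. Its convergence theorem keeps $\zeta_n$ and $\phi_n$ away from zero. We study how far this can be relaxed, retaining the usual upper bound on $\zeta_n$. Suppose that $\varphi_n/(\phi_n\zeta_n)$ tends to zero with small variation, which suffices for monotone problems. For pseudomonotone problems in finite dimension at least two, the worst limiting relative distance to the solution set is then exactly $1-e^{-\delta}$. Here $\delta$ is the largest anchoring weight that late blocks of iterations with bounded $\sum\phi_n\zeta_n^2$ can carry. Without the condition on the ratio, $\delta=0$ characterizes convergence under summable errors in these spaces, but it does not suffice in infinite dimension. For harmonic weights, $\phi_n$ proportional to $1-\varphi_n$ and nonincreasing steps, the answer is complete in every Hilbert space of dimension at least two. Strong convergence is guaranteed if and only if $\sqrt n\,\zeta_n\to\infty$, whereas monotone problems require exactly $n\zeta_n\to\infty$.

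**Keywords** Equilibrium problem · Pseudomonotone bifunction · Vanishing step sizes · Strong convergence · Lower bound

**Mathematics Subject Classification** 65K15 · 47H05 · 47J25 · 90C33

## 1 Introduction

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfy $f(y,y)=0$ on $\mathbb K$. We consider the equilibrium problem [2]

$$\text{find }\wp\in\mathbb K\text{ such that }f(\wp,y)\ge0\quad\forall y\in\mathbb K,\tag{EP}$$

and write $\Omega$ for its solution set. The choice $f(x,y)=\langle\mathcal G(x),y-x\rangle$ gives the variational inequality for an operator $\mathcal G$.

Tran et al. [15] extended Korpelevich's extragradient method [12] to (EP). Hieu [8] combined it with a Halpern step and the half-space technique of Censor et al. [5]. Rehman, Gibali, Kumam and Sitthithakerngkiet [14] then studied the Mann-type update

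$$x_{n+1}=(1-\phi_n-\varphi_n)x_n+\phi_np_n,\tag{1}$$

where $p_n$ is obtained from $x_n$ by a subgradient extragradient step of size $\zeta_n$. They proved strong convergence to the minimum-norm solution for pseudomonotone $f$. Their step sizes are either constant, or adaptive with a positive lower bound [14, Lemma 3.2]. Their proofs also need a positive lower bound for $\phi_n$.

Another way to avoid unknown Lipschitz constants is to prescribe $\zeta_n\to0$, as is done under strong pseudomonotonicity [11]. For monotone operators, results on Tikhonov-regularized flows [4,6] suggest that it should suffice for $\varphi_n/(\phi_n\zeta_n)$ to vanish with bounded variation. General anchoring weights for monotone equations are treated in [3], with a fixed step. None of these results answers the following question.

*How fast may $\zeta_n$ and $\phi_n$ vanish if (1) is to solve every pseudomonotone problem?*

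The decisive quantity is $\phi_n\zeta_n^2$. We attach a number $\delta\in[0,\infty]$ to the parameters and prove the following, under the hypotheses listed in Sect. 3.

- In finite dimension the limiting relative distance to $\Omega$ is at most $1-e^{-\delta}$ (Theorem 3.2). For regular parameters (Definition 2.3), this bound is exact already in the plane (Theorem 3.6), although all monotone problems are solved (Theorem 3.3).
- For arbitrary parameters in finite dimension at least two, $\delta=0$ is equivalent to convergence under all summable errors (Theorem 3.7). This fails in infinite dimension (Example 5.2).
- In any Hilbert space, $\varphi_n=o(\phi_n\zeta_n^2)$ gives strong convergence. In dimension at least two this is also necessary for power-law parameters, and for the weights tested in [14] with nonincreasing steps (Sect. 4). With those weights, $\zeta_n=1/\sqrt{n+1}$ can fail.

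Our main examples are rotations around the solution with nonuniform speed. The iterates linger on the side facing the origin, where the anchor pulls them away from the solution. Only the second-order extragradient damping opposes this drift.

Several ingredients are known. Positive rescalings of affine skew maps are standard pseudomonotone operators [1]. The product of the two step lengths, here $\zeta_n\cdot\phi_n\zeta_n$, also governs the unanchored stochastic method of [9]. A counterexample for monotone flows with an irregular parameter is given in [6], whereas Theorem 3.6 concerns regular parameters. We also use classical averaging, Wiener's mean-square argument and a Dulac-type weighted area.

Section 2 contains definitions and tools, and Sect. 3 the main theorems. Section 4 applies them to standard parameter choices, and Sect. 5 gives two further examples.

## 2 Preliminaries

**Definition 2.1** A *schedule* consists of positive sequences $\zeta_n,\phi_n,\varphi_n$ such that
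$$\bar\zeta:=\sup_n\zeta_n<\infty,\qquad\phi_n+\varphi_n\le1,\qquad\varphi_n\to0,\qquad\sum_n\varphi_n=\infty .$$
We put
$$h_n=\phi_n\zeta_n,\qquad d_n=\phi_n\zeta_n^2,\qquad\varepsilon_n=\varphi_n/h_n .$$

Note that $h_n^2\le d_n$. Intervals of indices are always finite. We write $\varphi(I)=\sum_{n\in I}\varphi_n$, and similarly $h(I)$ and $d(I)$.

For $a>0$ and large $n$, let $I_a(n)=[m,n)$ be the shortest interval of this form with $\varphi(I_a(n))\ge a$. Then $m\to\infty$ and $\varphi(I_a(n))\to a$ as $n\to\infty$.

**Definition 2.2** The *defect* $\delta\in[0,\infty]$ of a schedule is the supremum of the numbers $a\ge0$ for which there are intervals $I_j$ with
$$\min I_j\to\infty,\qquad\varphi(I_j)\to a,\qquad M:=\sup_jd(I_j)<\infty.\tag{2}$$

By truncating intervals, we see that every $a\in(0,\delta)$ occurs in (2). If $a>\delta$, then $d(I_a(n))\to\infty$.

**Definition 2.3** A schedule is *regular* if $\varepsilon_n\to0$ and
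$$V_m:=\sup\Big\{\sum_{n\in I}|\varepsilon_{n+1}-\varepsilon_n|:\ I\subset[m,\infty)\text{ an interval},\ \varphi(I)\le1\Big\}\to0 .$$

The second requirement holds if $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$ or if $|\varepsilon_{n+1}-\varepsilon_n|=o(\varphi_n)$. These are the analogues of the usual conditions for Halpern's iteration [16,17].

Every $a\in(0,\infty)$ is the defect of a regular schedule. For instance, take $\phi_n=1/2$ and $\varepsilon_n=(n+2)^{-1/2}$, and alternate between $\zeta_n=\varepsilon_n$ and $\zeta_n=\sqrt{\varepsilon_n}$ on consecutive intervals whose $\varphi$-weights tend to $a$.

**Lemma 2.4** *For a regular schedule there are numbers $\tau_m\to0$ such that, whenever $|s_k|\le1$ for $m\le k\le n$,*
$$\Big|\sum_{k=m}^{n-1}\varepsilon_k(s_{k+1}-s_k)\Big|\le\tau_m\big(1+\varphi([m,n))\big).$$

*Proof* Split $[m,n)$ greedily into at most $1+2\varphi([m,n))$ intervals of weight at most one. Summation by parts gives the claim with $\tau_m=2\sup_{k\ge m}\varepsilon_k+2V_m$. □

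**Lemma 2.5** [17] *Let $A_n\ge0$ satisfy $A_{n+1}\le(1-\varphi_n)A_n+\varphi_nB_n+C_n$, with $\varphi_n$ as in Definition 2.1, $\limsup B_n\le0$ and $\sum|C_n|<\infty$. Then $A_n\to0$.*

**Lemma 2.6** (Wiener; see [10]) *If a finite complex measure $\nu$ on $\mathbb R$ has no atoms, then $T^{-1}\int_0^T|\int e^{its}d\nu(s)|^2dt\to0$ as $T\to\infty$.*

## 3 Main results

We use the following conditions from [14].

**(f1)** For $x,y\in\mathbb K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(f2)** Mastroeni's inequality [13] holds with constants $c_1,c_2>0$:
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in\mathbb E).$$

**(f3)** For $y\in\mathbb K$, the function $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $\mathbb K$.

**(f4)** For $x\in\mathbb E$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

In [14], (f2) is stated on $\mathbb K$ but applied to iterates that may leave $\mathbb K$, so we impose it on $\mathbb E$.

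Given a schedule, we call a problem *admissible* if (f1)–(f4) hold, $\Omega\ne\emptyset$ and $2\max\{c_1,c_2\}\limsup\zeta_n<1$. The last condition is automatic when $\zeta_n\to0$. A problem is *monotone* if $f(x,y)+f(y,x)\le0$ on $\mathbb K$. An $L$-Lipschitz operator satisfies (f2) with $c_1=c_2=L/2$.

**Algorithm 1** (The method of [14] with a general schedule)

**Step 0:** Take $x_0\in\mathbb K$.

**Step 1:** Let $y_n$ minimize $\zeta_nf(x_n,\cdot)+\frac12\|x_n-\cdot\|^2$ over $\mathbb K$.

**Step 2:** Take $v_n\in\partial_2f(x_n,y_n)$ such that $x_n-\zeta_nv_n-y_n$ lies in the normal cone $N_{\mathbb K}(y_n)$. Let $p_n$ minimize $\zeta_nf(y_n,\cdot)+\frac12\|x_n-\cdot\|^2$ over
$$\mathbb E_n=\{z:\langle x_n-\zeta_nv_n-y_n,z-y_n\rangle\le0\}.$$

**Step 3:** Define $x_{n+1}$ by (1) and repeat.

We omit the stopping test $x_n=y_n$, since it can stop at a solution that does not have minimum norm. Throughout, we write
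$$\wp^*=P_\Omega(0),\qquad A_n=\|x_n-\wp^*\|^2,\qquad D_n=\operatorname{dist}(x_n,\Omega),$$
$$e_n=\big(\|x_n-y_n\|^2+\|p_n-y_n\|^2\big)^{1/2}.$$
The first lemma adapts the basic estimates of [14].

**Lemma 3.1** *For an admissible problem, $\Omega=\{u\in\mathbb K:f(y,u)\le0\ \forall y\in\mathbb K\}$, and this set is closed and convex. The sequences $x_n,y_n,p_n$ are bounded. There are $\sigma,C>0$ such that, for all large $n$ and all $u\in\mathbb K$,*
$$\|x_{n+1}-u\|^2\le(1-\varphi_n)\|x_n-u\|^2+\varphi_n\|u\|^2-\sigma\phi_ne_n^2+2h_nf(y_n,u),\tag{3}$$
$$D_{n+1}\le(1-\varphi_n)D_n+\varphi_n\|\wp^*\|,\tag{4}$$
$$A_{n+1}\le(1-\varphi_n)A_n-\sigma\phi_ne_n^2+2\varphi_n\langle\wp^*,\wp^*-x_{n+1}\rangle,\tag{5}$$
$$A_{n+1}\le(1-\varphi_n)A_n-\tfrac\sigma2\phi_ne_n^2+2\varphi_n\langle\wp^*,\wp^*-y_n\rangle+C\varphi_n^2/\phi_n.\tag{6}$$
*If $e_n/\zeta_n\to0$ along a subsequence, then all weak cluster points of $x_n$ and $y_n$ along it belong to $\Omega$.*

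*Proof* One inclusion in the description of $\Omega$ follows from (f1). For the other, let $u$ lie in the set on the right, let $y\in\mathbb K$, and put $y^t=u+t(y-u)$. Convexity gives $0=f(y^t,y^t)\le tf(y^t,y)$. Letting $t\downarrow0$ and using (f3), we get $f(u,y)\ge0$. Closedness and convexity follow from (f4).

The optimality of $p_n$, the inclusion $\mathbb K\subset\mathbb E_n$ and the relation $p_n\in\mathbb E_n$ give
$$\zeta_n[f(y_n,u)-f(y_n,p_n)]\ge\langle x_n-p_n,u-p_n\rangle,$$
$$\zeta_n[f(x_n,p_n)-f(x_n,y_n)]\ge\langle x_n-y_n,p_n-y_n\rangle .$$
Adding these and using (f2), we obtain
$$\|p_n-u\|^2\le\|x_n-u\|^2-(1-2\zeta_n\max\{c_1,c_2\})e_n^2+2\zeta_nf(y_n,u).\tag{7}$$
This inequality does not use (f1). The factor in parentheses is eventually at least some $\sigma>0$.

The point $x_{n+1}$ is a convex combination of $x_n$, $p_n$ and $0$, and $f(y_n,u)\le0$ for $u\in\Omega$. Thus (3) and (4) follow from the convexity of $\|\cdot-u\|^2$ and $\operatorname{dist}(\cdot,\Omega)$. Taking $u=\wp^*$ in (3) and (7) gives boundedness.

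For (5), apply $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ with $w=-\varphi_n\wp^*$ and $v+w=x_{n+1}-\wp^*$, and bound $\|v\|^2$ by convexity and (7). Then (6) follows from $\|x_{n+1}-y_n\|\le e_n+\varphi_n\|y_n\|$ and Young's inequality.

Finally, (7) gives $f(y_n,u)\ge-C_ue_n/\zeta_n$ for each $u\in\mathbb K$. Along the given subsequence $e_n\to0$, so (f3) proves the last assertion. □

We shall use repeatedly that $\langle\wp^*,\wp^*-u\rangle\le0$ for $u\in\Omega$.

**Theorem 3.2** *Consider any schedule and any admissible problem.*

(i) *If $\dim\mathbb E<\infty$, then $\limsup D_n\le(1-e^{-\delta})\|\wp^*\|$. If also $\delta=0$, then $x_n\to\wp^*$.*

(ii) *If $\varphi_n=o(\phi_n\zeta_n^2)$, then $x_n\to\wp^*$ strongly, whatever the dimension.*

*Proof* (i) For $\delta=\infty$ the bound follows from (4). Otherwise fix $a>\delta$ and let $I=I_a(n)$. Summing (3) with $u=\wp^*$ shows that $\sum_{k\in I}d_k(e_k/\zeta_k)^2$ is bounded in $n$. Since $d(I)\to\infty$, there are $l=l(n)\in I$ with $e_l/\zeta_l\to0$. Lemma 3.1 and compactness give $D_l\to0$. By (4),
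$$D_n\le D_l+\Big(1-\prod_{k\in I}(1-\varphi_k)\Big)\|\wp^*\|\longrightarrow(1-e^{-a})\|\wp^*\| .$$
Now let $a\downarrow\delta$. If $\delta=0$, then $D_n\to0$, and Lemma 2.5 applies to (5).

(ii) Here $\varphi_n/\phi_n\to0$. Hence (6) reads $A_{n+1}\le(1-\varphi_n)A_n+\varphi_nB_n$, with
$$B_n=2\langle\wp^*,\wp^*-y_n\rangle-\frac{\sigma d_n}{2\varphi_n}\Big(\frac{e_n}{\zeta_n}\Big)^2+o(1).$$
Suppose that $B_n\ge c>0$ along a subsequence. Then $e_n/\zeta_n\to0$ along it. By Lemma 3.1 the first term has nonpositive upper limit there, a contradiction. Lemma 2.5 completes the proof. □

For monotone problems the defect of a regular schedule plays no role. The next result is a discrete counterpart of the theorems in [4,6].

**Theorem 3.3** *For a regular schedule and a monotone admissible problem in any Hilbert space, $x_n\to\wp^*$ strongly.*

*Proof* Fix $a>0$, and let $I=I_a(n)=[m,n)$. Multiply (3) at index $k$ by $\varepsilon_k$ and sum over $I$. Monotonicity and Lemma 2.4 give
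$$\limsup_{n\to\infty}\sum_{k\in I}\varphi_kf(u,y_k)\le0\qquad(u\in\mathbb K).$$
Each $f(u,\cdot)$ is convex and weakly lower semicontinuous. By Lemma 3.1, every weak cluster point of the means $\varphi(I)^{-1}\sum_{k\in I}\varphi_ky_k$ therefore lies in $\Omega$. Since $\varphi_k/\phi_k=\varepsilon_k\zeta_k\to0$, summing (6) gives
$$A_n\le A_m-\sum_{k\in I}\varphi_kA_k+o(1).$$
By (3), $A_k\ge A_n-\varphi(I)\|\wp^*\|^2$ for $k\in I$. Thus $A=\limsup A_n$ satisfies $(1+a)A\le A+a^2\|\wp^*\|^2$, that is, $A\le a\|\wp^*\|^2$. Let $a\downarrow0$. □

We turn to lower bounds, beginning with an elementary obstruction.

**Lemma 3.4** *Let $\mathbb E\ne\{0\}$, and suppose that intervals $I_j$ satisfy $\min I_j\to\infty$, $\varphi(I_j)\to a>0$ and $\sup_jh(I_j)<\infty$. For every $R<1-e^{-a}$ there is a monotone admissible problem with $\|\wp^*\|=1$ for which $x_0=0$ gives $\limsup D_n>R$.*

*Proof* Take $\mathbb K=\mathbb E$ and $\mathcal G(x)=\omega(x-u)$, where $\|u\|=1$ and $0<\omega\bar\zeta<1$. Then $x_n=s_nu$, with $s_n\in[0,1)$ and
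$$s_{n+1}=(1-\varphi_n)s_n+\omega h_n(1-\omega\zeta_n)(1-s_n).$$
After the last step of $I_j$ we have $s_n\le e^{-\varphi(I_j)}+\omega h(I_j)$. Since $D_n=1-s_n$, it suffices to take $\omega$ small. □

We now introduce the planar problems. Let $\mathbb K=\mathbb E=\mathbb C$, regarded as a real space, and write
$$z=x+1=re^{i\theta},\qquad q(\theta)=1-\cos\theta .$$
Fix $\beta>0$ such that $\eta:=\sqrt{\beta^2+2\beta}\le1/8$. Let $\mathcal B$ be the set of $1$-Lipschitz functions $b:[0,\infty)\to[0,\beta]$ that are constant on $[1,\infty)$. For $b\in\mathcal B$ and $\omega>0$, define
$$g(z)=\omega\big(q(\theta)+b(r)\big),\qquad g(0)=0,\qquad\mathcal G_b(x)=-ig(z)z.\tag{8}$$
Then $0\le g\le3\omega$. The maps $q(\theta)z$ and $b(r)z$ have Lipschitz constants at most $3$ and $2$, so $\mathcal G_b$ is $5\omega$-Lipschitz. We always take $\kappa:=\omega\bar\zeta$ below a small absolute constant, and in particular $5\kappa<1$.

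With $z'=x'+1$, the associated bifunction satisfies
$$f(x,x')=-g(z)\langle iz,z'\rangle,\qquad f(x',x)=g(z')\langle iz,z'\rangle.\tag{9}$$
Consequently, if $b>0$ on $(0,\infty)$, the problem is admissible, $\Omega=\{-1\}$ and $D_n=r_n$. Functions $b$ that vanish near zero will serve only as intermediate steps. For every $b\in\mathcal B$ we have $f(\cdot,-1)=0$, so (7) and (1) show that $x_0=0$ implies $r_n\le1$ for all $n$.

Put $w_n=y_n+1=z_n(1+i\zeta_ng(z_n))$ and $q_n=q(\theta_n)$. Algorithm 1 becomes
$$z_{n+1}=\mu_nz_n+\varphi_n,\qquad\mu_n=1-\varphi_n-d_ng(z_n)g(w_n)+ih_ng(w_n).\tag{10}$$

**Lemma 3.5** *Let $b\in\mathcal B$, $0<\rho\le1$, $r_n\ge\rho/4$ and $\varphi_n\le\kappa\rho$. Put $\gamma_n=\arg\mu_n$. Then $z_{n+1}\ne0$ and*
$$r_{n+1}\ge r_n+\varphi_n(1-r_n-q_n)-d_ng(z_n)g(w_n)r_n,\tag{11}$$
$$\tfrac12h_ng(w_n)\le\gamma_n\le2h_ng(w_n).\tag{12}$$
*Moreover, modulo $2\pi$ and with absolute implied constants,*
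$$\theta_{n+1}-\theta_n=\gamma_n+O(\varphi_n/\rho)=h_ng(z_n)+O(\omega^2d_n+\varphi_n/\rho).\tag{13}$$

*Proof* The right side of (11) equals $\operatorname{Re}(z_{n+1}e^{-i\theta_n})$. Since $h_n^2\le d_n$, expanding the arctangent gives
$$\gamma_n=h_ng(w_n)\big(1+O(\varphi_n+\omega^2d_n)\big),$$
which proves (12). Since $|\mu_nz_n|\ge\rho/8$, adding $\varphi_n$ does not reach zero and changes the argument by $O(\varphi_n/\rho)$. Passing from $z_n$ to $w_n$ changes each of $\theta$ and $\min\{r,1\}$ by at most $3\omega\zeta_n$. Hence $|g(w_n)-g(z_n)|\le6\omega^2\zeta_n$, and (13) follows. □

We also need the functions
$$\psi(\theta)=\int_0^\theta\frac{\eta\,dt}{q(t)+\beta},\qquad\chi(\theta)=\theta-\psi(\theta).$$
Because $\int_0^{2\pi}(1+\beta-\cos t)^{-1}dt=2\pi/\eta$, the function $\chi$ is smooth and $2\pi$-periodic, with $|\chi|\le2\pi$. For every $s\in[0,\beta]$,
$$(q+s)\chi'=q+s-\eta\,\frac{q+s}{q+\beta}\ge q-\eta.\tag{14}$$

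**Theorem 3.6** *Let the schedule be regular, let $\dim\mathbb E\ge2$, and let $0<R<1-e^{-\delta}$. There is an admissible variational inequality with $\mathbb K=\mathbb E$ and $\|\wp^*\|=1$ for which $x_0=0$ gives $\limsup D_n\ge R$, and $x_n\ne y_n$ for all $n$.*

*Consequently, for every regular schedule and $2\le\dim\mathbb E<\infty$,*
$$\sup\ \limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,\Omega)}{\operatorname{dist}(0,\Omega)}=1-e^{-\delta},\tag{15}$$
*where the supremum is over all admissible problems with $0\notin\Omega$ and all sequences generated by Algorithm 1.*

*Proof* Formula (15) follows from the first assertion and Theorem 3.2(i). It suffices to prove that assertion in the plane. On $\mathbb C\oplus\mathbb E'$, the operator $(x,x')\mapsto(\mathcal G_b(x),0)$ is again admissible and gives the same values $D_n$.

Choose a finite $a\in(0,\delta)$ with $1-e^{-a}>R$, and take $I_j$ and $M$ as in (2). Choose $\beta$ so small that
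$$1-e^{-a}-(3a+2)\eta>R.\tag{16}$$
The number $\omega$ will be small in terms of $\beta$, $M$ and $\bar\zeta$ only. In particular, we require $9\omega^2M\le\eta$. For $0<\rho\le1/2$, choose $N(\rho)$ such that
$$\varepsilon_n\le\kappa\omega\rho,\qquad2\pi\tau_n\le\eta\omega\rho\qquad(n\ge N(\rho)).$$
This index does not depend on $b$. For such $n$ we have $\varphi_n/\rho\le\kappa\omega h_n\le\kappa^2$. All trajectories below start at $x_0=0$.

*Part 1: Most of the anchoring weight acts near $\theta=0$.* Let $b\in\mathcal B$ and $m\ge N(\rho)$, and suppose that $r_k\ge\rho/4$ for $m\le k<n$. Taylor's formula, (13) and (14) give
$$\chi(\theta_{k+1})-\chi(\theta_k)\ge\omega h_k(q_k-\eta)-C_\beta(\omega^2d_k+\varphi_k/\rho)\ge\omega h_k(q_k-2\eta).$$
Here $C_\beta$ depends only on $\beta$, and we have required $2C_\beta\kappa\le\eta$. Multiply by $\varepsilon_k/\omega$, sum, and apply Lemma 2.4 to $\chi(\theta_k)/2\pi$. With $S=\varphi([m,n))$, we get
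$$\sum_{k=m}^{n-1}\varphi_kq_k\le2\eta S+\eta\rho(1+S)\le3\eta S+\eta\rho.\tag{17}$$

*Part 2: A barrier.* Suppose that $b=0$ on $[0,\rho]$, and that $r_m\ge\rho/2$ for some $m\ge N(\rho)$. We claim that $r_n\ge\rho/4$ for all $n\ge m$.

Otherwise, let $n>m$ be the first index with $r_n<\rho/4$, and let $l\in[m,n)$ be the last index with $r_l\ge\rho/2$. Since $r_{l+1}<\rho/2$ and $\kappa$ is small, (11) gives $r_l\le3\rho/5$. Thus $\rho/4\le r_k\le3\rho/5$ and $|w_k|\le\rho$ for $l\le k<n$. In particular, $g=\omega q$ at both $z_k$ and $w_k$.

Take all arguments in $(0,2\pi]$. As $q(\theta)\le2\pi-\theta$, we have
$$\arg w_k=\theta_k+\arctan(\zeta_kg(z_k))\in[\theta_k,2\pi].$$
Hence $g(w_k)\le\omega(2\pi-\theta_k)$, and (12) yields $\theta_k+\gamma_k\le2\pi$. So the rotation in (10) does not cross the positive real axis. Neither does the horizontal shift by $\varphi_k$. The first equality in (13) therefore holds without reduction modulo $2\pi$. With $S=\varphi([l,n))$, it gives
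$$\sum_{k=l}^{n-1}\gamma_k\le2\pi+O(S/\rho).$$
Using (12) again, we find that for small $\kappa$,
$$\sum_{k=l}^{n-1}d_kg(z_k)g(w_k)r_k\le6\kappa\rho\sum_{k=l}^{n-1}\gamma_k\le\eta(\rho+S).$$
Now sum (11) and use (17), $r_k\le1/2$ and $\eta\le1/8$:
$$r_n\ge\frac\rho2+\frac S2-(3\eta S+\eta\rho)-\eta(\rho+S)\ge\frac\rho4 .$$
This contradiction proves the claim.

*Part 3: Growth on the intervals $I_j$.* Keep the hypotheses of Part 2. Then (17) holds on $I_j$ for all large $j$. Since $r_k\le1$, (11) gives
$$1-r_{k+1}\le(1-\varphi_k)(1-r_k)+\varphi_kq_k+9\omega^2d_k .$$
At $n=1+\max I_j$ we obtain
$$1-r_n\le e^{-\varphi(I_j)}+3\eta\varphi(I_j)+2\eta .$$
By (16), $\limsup r_n>R$.

*Part 4: Removing the barrier.* Put $\rho_i=2^{-i}R$ for $i\ge1$. We construct functions $b_i\in\mathcal B$, vanishing on $[0,\rho_i]$, whose trajectories never meet $z=0$ and satisfy $\limsup r_n>R$. We start from $b_0=0$, whose trajectory is $z_n\equiv1$, and put $n_0=0$.

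Given $b_{i-1}$, choose $n_i>\max\{n_{i-1},N(\rho_i)\}$ such that its trajectory has $r_{n_i}>R$. Finitely many iterates depend continuously on $b$ in the uniform norm. So there is $\alpha_i>0$ such that every $b\in\mathcal B$ with $\|b-b_{i-1}\|_\infty\le\alpha_i$ satisfies
$$r_{n_i}>R,\qquad z_n\ne0\quad(n\le n_i).\tag{18}$$
Define
$$b_i(r)=b_{i-1}(r)+2^{-i}\min\{\beta,\alpha_1,\dots,\alpha_i\}\,\big(\min\{r,1\}-\rho_i\big)_+ .$$
Then $b_i\in\mathcal B$, it vanishes on $[0,\rho_i]$, and it satisfies (18). Parts 2 and 3, with $m=n_i$ and $\rho=\rho_i$, complete the induction.

The uniform limit $b$ belongs to $\mathcal B$ and is positive on $(0,\infty)$, so its problem is admissible. Moreover, $\|b-b_{i-1}\|_\infty\le\alpha_i$ for every $i$. Thus (18) holds for all $i$. Since $x_n=y_n$ would force $z_n=0$, the proof is complete. □

Extragradient methods are commonly required to tolerate summable errors [7]. Under this requirement, the criterion $\delta=0$ needs no regularity.

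**Theorem 3.7** *Let $2\le\dim\mathbb E<\infty$, and let the schedule be arbitrary. Allow errors $\xi_n$ with $\sum\|\xi_n\|<\infty$ to be added to the right side of (1). All resulting sequences converge to $\wp^*$, for all admissible problems, if and only if $\delta=0$.*

*Proof* For large $n$ we have $\|x_{n+1}-\wp^*\|\le\max\{\|x_n-\wp^*\|,\|\wp^*\|\}+\|\xi_n\|$, so the iterates remain bounded. Inequalities (3)–(5) acquire terms $O(\|\xi_n\|)$, whose sums over $I_a(n)$ tend to zero. The proof of Theorem 3.2(i) therefore gives sufficiency.

Now let $\delta>0$, and take $a>0$, $I_j$ and $M$ as in (2). If Lemma 3.4 applies to some sequence of intervals, we are done. Otherwise, for every $T$,
$$\sup\{\varphi(J):J\subset[m,\infty)\text{ an interval},\ h(J)\le T\}\to0\qquad(m\to\infty).\tag{19}$$
We use (8) with $b\equiv\beta$ and $\omega\in(0,\omega_0)$, where $\omega_0$ is small in terms of $\beta$, $M$ and $\bar\zeta$. Put $t_k=h([0,k))$. For any intervals $J_j\subset I_j$ and any integer $s\ne0$,
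$$\int_0^{\omega_0}\Big|\sum_{k\in J_j}\varphi_ke^{is\eta\omega t_k}\Big|^2d\omega\le\sum_{k,l\in I_j}\varphi_k\varphi_l\min\Big\{\omega_0,\frac2{\eta|t_k-t_l|}\Big\}\to0 .$$
Indeed, the pairs with $|t_k-t_l|\le T$ contribute $o(1)$ by (19), and the others contribute $O(1/T)$.

For each integer $L\ge1$, split $I_j$ into $L$ consecutive blocks whose weights tend to $a/L$. A diagonal argument gives a subsequence of $j$ along which, for almost every $\omega$, the exponential sums tend to zero for all $L$, all blocks and all $s\ne0$. Fix this subsequence and one such $\omega$.

The function $Q=q\circ\psi^{-1}$ is smooth and $2\pi$-periodic. Its mean is $\frac1{2\pi}\int_0^{2\pi}q\psi'\le\eta$. Approximate $Q$ uniformly by trigonometric polynomials. For fixed $L$ and large $j$, it follows that every block $J$ satisfies
$$\sup_{c\in\mathbb R}\sum_{k\in J}\varphi_kQ(c+\eta\omega t_k)\le2\eta\varphi(J).$$

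Fix $\rho\in(0,1)$. If $r_k\ge\rho/4$ on $J$ and $j$ is large, then (13) gives, modulo $2\pi$,
$$\psi(\theta_{k+1})-\psi(\theta_k)=\eta\omega h_k+O_\beta(\omega^2d_k+\varphi_k/\rho).$$
The accumulated error on $J$ is $O_\beta(\omega_0^2M+\varphi(J)/\rho)$. Take $L$ large in terms of $\rho$. Then, for large $j$, every block has $\varphi(J)\le\rho/4$, and
$$\sum_{k\in J}\varphi_kq_k\le3\eta\varphi(J)\quad\text{whenever }r_k\ge\rho/4\text{ on }J.\tag{20}$$

Suppose that $r_k\ge\rho$ at the start of $I_j$, that no errors occur in $I_j$, and that $r_k\le1/4$ throughout $I_j$. Put
$$\Pi_k=\prod_{l\in I_j,\ l<k}(1-9\omega^2d_l),\qquad\tilde r_k=r_k/\Pi_k .$$
For small $\omega_0$ we have $3/4\le\Pi_k\le1$. As long as $r_k\ge\rho/4$, inequality (11) gives
$$\tilde r_{k+1}\ge\tilde r_k+\tfrac34\varphi_k-\tfrac43\varphi_kq_k\ge\tilde r_k-2\varphi_k .$$
If a block $J$ starts with $\tilde r_k\ge\rho$, then $\tilde r_k\ge\rho/2$ and $r_k\ge\rho/4$ throughout it. By (20), $\tilde r_k$ increases across $J$ by at least $(\frac34-4\eta)\varphi(J)\ge\varphi(J)/4$. Induction over the blocks gives $r_k\ge a/8$ after the last step of $I_j$.

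Thus, for every $\rho$ and all large $j$, a trajectory entering $I_j$ with $r_k\ge\rho$ reaches distance $\min\{1/4,a/8\}$ from $\Omega$. Select separated intervals $I_{j_i}$ for which this holds with $\rho=2^{-i}$. Just before $I_{j_i}$, add one error of norm at most $2^{-i}$ that makes $r_k\ge2^{-i}$. These errors are summable, and $D_n\not\to0$. □

## 4 Applications

In this section $\mathbb E$ is any real Hilbert space of dimension at least two, and the iteration is exact. We say that a schedule *solves* a class of problems if $x_n\to\wp^*$ strongly for every admissible problem in the class and every generated sequence.

We begin with the weights used in the experiments of [14]. The case $c'=1$ is Halpern's update with anchor zero.

**Corollary 4.1** *Let $c,c'\in(0,1]$, $\varphi_n=c/(n+2)$ and $\phi_n=c'(1-\varphi_n)$, and let $\zeta_n$ be nonincreasing.*

(i) *The schedule solves all monotone problems if and only if $n\zeta_n\to\infty$.*

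(ii) *It solves all pseudomonotone problems if and only if $\sqrt n\,\zeta_n\to\infty$.*

*If either condition fails, then for every $R<1$ some variational inequality in the corresponding class has $\|\wp^*\|=1$ and $\limsup D_n\ge R$, starting from $x_0=0$.*

*Proof* For an integer $L\ge2$ and $I=[m,Lm)$, we have
$$\varphi(I)\to c\log L,\qquad h(I)\le Lm\zeta_m,\qquad d(I)\le Lm\zeta_m^2 .$$
If $\liminf n\zeta_n<\infty$, apply Lemma 3.4 with $L$ large.

Now suppose that $n\zeta_n\to\infty$. Then $\varepsilon_n=c/[c'(n+2-c)\zeta_n]\to0$, and $\varepsilon_n-\varepsilon_{n+1}\le\varepsilon_n\varphi_n/c$. Total variation equals the net change plus twice the sum of the decreases. Hence $V_m\le(1+2/c)\sup_{n\ge m}\varepsilon_n$, and the schedule is regular. Theorem 3.3 proves (i).

If also $\liminf n\zeta_n^2<\infty$, the intervals above give $\delta=\infty$, and Theorem 3.6 applies. If $n\zeta_n^2\to\infty$, Theorem 3.2(ii) applies. □

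**Corollary 4.2** *Consider a schedule with*
$$\zeta_n=\zeta_0(n+1)^{-s},\qquad\phi_n=\phi_0(n+1)^{-t},\qquad\varphi_n=\varphi_0(n+1)^{-u},$$
*where $s,t\ge0$ and $0<u\le1$. It solves all monotone problems if and only if $u>t+s$. It solves all pseudomonotone problems if and only if $u>t+2s$.*

*Proof* If $u\le t+s$, then $h_n=O(\varphi_n)$ and Lemma 3.4 applies. If $u>t+s$, then $\varepsilon_n$ decreases to zero, so the schedule is regular and Theorem 3.3 applies. For $t+s<u\le t+2s$ we have $d_n=O(\varphi_n)$, so $\delta=\infty$ and Theorem 3.6 applies. For $u>t+2s$, use Theorem 3.2(ii). □

**Remark 4.3** Take the weights of Corollary 4.1. The steps $\zeta_n=(n+1)^{-s}$ with $0<s<1/2$ give strong convergence without an adaptive rule and without knowledge of $c_1,c_2$. For $1/2\le s<1$ they solve every monotone problem, but fail on a pseudomonotone problem in the plane.

## 5 Illustrative examples

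The first example shows that failure need not depend on a special starting point.

**Example 5.1** Example 5.2 of [14] multiplies a constant operator by $\|x\|$. Here we multiply a rotation by $\|x\|^3$. Take any schedule, regular or not, with
$$\liminf_{n\to\infty}\frac{d([0,n))}{\varphi([0,n))}<\infty.\tag{21}$$
Fix $\alpha\in(0,1/2)$. On $\mathbb K=\mathbb E=\mathbb C$, define
$$\mathcal G(x)=-i\omega\,\big(\min\{3,\max\{|x|,\alpha\}\}\big)^3(x+1).$$
This operator is $O(\omega)$-Lipschitz. It is pseudomonotone by the computation in (9), and $\Omega=\{-1\}$. *For small $\omega>0$, almost every starting point gives $\limsup D_n\ge1-2\alpha$.*

To prove this, write $x_{n+1}=T_n(x_n)$, where
$$T_n(x)=(1-\varphi_n)x-h_n\mathcal G(x-\zeta_n\mathcal G(x)).$$
Since $h_n\le(1-\varphi_n)\bar\zeta$, each $T_n$ is a bi-Lipschitz homeomorphism for small $\omega$. Near the disc $B=\{|x+1|\le1-2\alpha\}$ the operator is smooth, and in the $C^1$ norm
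$$T_n(x)=x-\varphi_nx-h_n\mathcal G(x)+O(\omega^2d_n).$$
On $B$ we have
$$\operatorname{div}(|x|^{-3}\mathcal G(x))=0,\qquad\operatorname{div}(|x|^{-3}x)=-|x|^{-3}.$$
Hence the Jacobian of $T_n$ with respect to the measure $|x|^{-3}dx$ is $1+\varphi_n+O(\varphi_n^2+\omega^2d_n)$ on $B$. For large $n$, its logarithm is at least $\varphi_n/2-C\omega^2d_n$. By (21), the partial sums of these lower bounds are unbounded above when $\omega$ is small.

Fix a large $N$, and consider the points $x_N$ whose orbit stays in $B$ from time $N$ on. The images of this set lie in $B$, which has finite measure, while its measure is multiplied by unbounded factors. So the set is null, and so is its preimage at time zero. A union over $N$ proves the assertion.

The second example shows that finite dimension cannot be dropped from Theorem 3.2(i) or Theorem 3.7.

**Example 5.2** *In a separable infinite-dimensional Hilbert space there are an admissible problem and a schedule with $\delta=0$ for which the exact iterates do not converge to $\wp^*$, even weakly.*

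Let $\nu$ be the law of $1+\sum_{k\ge2}X_k/k!$, where the $X_k$ are independent and uniform on $\{0,1\}$. This measure has no atoms and is supported in $[1,2]$. On $\mathbb E=L^2(\nu;\mathbb C)$, regarded as a real space, put $(Sz)(s)=isz(s)$. The operator $S$ is bounded, skew and injective. The isometries $e^{tS}$ satisfy
$$\|e^{2\pi l!S}-\mathrm{Id}\|\le2\pi/l\qquad(l\ge1).\tag{22}$$

Choose an orthonormal basis $(u_k)_{k\ge1}$, and put $g(z)=(\sum_k2^{-k}\langle z,u_k\rangle^2)^{1/2}$. This function is positive off zero, Lipschitz and weakly sequentially continuous. By Lemma 2.6,
$$\liminf_{t\to\infty}g(e^{tS}z)=0\qquad(z\in\mathbb E).\tag{23}$$

Write $z=x+\mathbf1$, where $\mathbf 1$ is the constant function, and let $\mathbb K=\{x:\|z\|\le3\}$. Define $\mathcal G(x)=-g(z)Sz$ on $\mathbb K$, and extend it by composition with $P_{\mathbb K}$. The extension is Lipschitz. On $\mathbb K$ we have $f(x,x')=-g(z)\langle Sz,z'\rangle$, so (f1)–(f4) hold and $\Omega=\{-\mathbf1\}$.

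Take $x_0=0$ and $\phi_n=1/2$. We build the schedule in cycles $j=1,2,\dots$, using step sizes at most $1/j$ in cycle $j$. Each cycle starts with $\|x\|\le1/2$, and the constraint will remain inactive.

Temporarily set $\varphi_n=0$. As its step size tends to zero, the method approximates the solutions of $\dot z=g(z)Sz$ on finite time intervals. These solutions are time changes of the orbits $e^{tS}z$. Starting from the current point $z$, proceed as follows.

1. Use small steps to follow the orbit to a point near $e^{tS}z$ at which $g$ is very small. This is possible by (23).
2. Take $2j^2$ steps of size $1/j$. By Lipschitz continuity, they move the point by at most $C_j$ times the value of $\|\mathcal G\|$ at the end of phase 1, where $C_j$ depends only on $j$.
3. Use small steps to follow the orbit of the new point through the parameter length $2\pi l!-t$, with $l$ large.

Since the maps $e^{tS}$ are isometries, (22) shows that the final point can be made arbitrarily close to $z$. By continuity, this remains true with sufficiently small positive weights $\varphi_n$, whose total we keep below $1/(j+2)$.

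End the cycle with one step having $\varphi_n=1/(j+2)$ and very small $\zeta_n$. Up to an arbitrarily small error, this step multiplies $x$ by $1-\varphi_n$. We can therefore arrange that cycle $j$ increases $\|x\|$ by at most $2^{-j-1}$. So $\|x\|\le1/2$ at the end of every cycle, although $\|\wp^*\|=1$.

The sequences just constructed form a schedule with $\zeta_n\to0$, so the problem is admissible. Cycle $j$ contributes at least $1$ to $\sum d_n$ and at most $2/(j+2)$ to $\sum\varphi_n$. An interval with $d(I)\le M$ thus meets at most $M+2$ cycles, and $\delta=0$.

## 6 Conclusion

The positive lower bounds on $\zeta_n$ and $\phi_n$ in the Mann-type method can be replaced by $\varphi_n=o(\phi_n\zeta_n^2)$. For the standard parameter families of Sect. 4, no weaker condition works in dimension at least two. For regular schedules in finite dimension at least two, formula (15) gives the exact worst-case error.

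Two cases remain undecided. For irregular schedules, we have proved the general necessity of $\delta=0$ only when summable errors are allowed. In infinite dimension, we do not know whether $\delta=0$ suffices for every regular schedule.
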